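# Nonlinear Images of Weakly Convex Sets: A Smoothness Threshold for Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far Ivanov's estimate for weak convexity of a $C^{1,1}$ image can be improved by choosing the mapping, when the mapping has to reduce the dimension. For every large $n$ we construct a closed $C^{1,1}$ curve of length at most $n$, weakly convex with radius $1$, with the following property. Suppose that a mapping of its convex hull into $\mathbb R^m$ has a $\gamma$-Lipschitz derivative and multiplies distances on the curve by factors between $1$ and $K$. Then either $m\ln n>n^\theta$, or the radius of weak convexity of the image is at most $K^2n^{-\theta}$. Here $\theta=c(1+\gamma)^{-4}$ and $c>0$ is an absolute constant. The exponent $4$ is exact: with $\gamma=O((\ln n)^{1/4})$, every closed curve with this length bound and radius can be mapped into dimension $O(\ln n)$ with bounded $K$ and with the radius of the image bounded below.

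*Keywords:* Weak convexity, positive reach, $C^{1,1}$ mapping, bi-Lipschitz mapping, Johnson–Lindenstrauss lemma.

*2020 Mathematics Subject Classification:* 52A30, 46T20, 46B85.

## 1. Introduction

A weakly convex set, or a set with positive reach in the terminology of Federer [8], has a single-valued metric projection within a fixed distance from it. This distance is the radius of weak convexity $\mathcal R^-(S)$. Projection methods and the reconstruction of sets from samples depend on it, so one needs to know how it changes under a mapping. Federer showed that it remains positive under $C^{1,1}$ diffeomorphisms. Ivanov [9, Theorem 5.1] obtained in Hilbert spaces the estimate

$$\mathcal R^-(f(S))\ge \frac{r\sigma^2}{L+r\gamma}. \tag{1}$$

Here $r=\mathcal R^-(S)$, $\sigma$ is the co-Lipschitz constant of $f$ on $S$, and $L$, $\gamma$ are the Lipschitz constants of $f$ and of its derivative on the convex hull of $S$. A planar example in [9] shows that (1) is exact as a function of these four parameters.

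Two possibilities for improvement remain. First, $\sigma$ is measured on $S$ and $L$ on the convex hull, and one may hope to measure both on $S$. Second, often only the set is given, and one may hope to avoid the extremal cases by a good choice of $f$. Both matter when $f$ has to reduce the dimension. Estimate (1) applies to such mappings, because its proof uses the co-Lipschitz condition only on $S$.

By the Johnson–Lindenstrauss lemma [11], $n$ points can be mapped linearly into dimension $m=O(\ln n)$ with small distortion of distances. Baraniuk and Wakin [2] extended this to manifolds. Eftekhari and Wakin [6] showed that small distortion alone does not preserve the reach, and estimated the reach of linear images. For a random projection from $\mathbb R^N$ their estimate loses a factor of order $\sqrt{N/m}$, which is the size of $L/\sigma$. This leads to the question whether some nonlinear mapping with a moderate $\gamma$ always avoids such a loss.

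We show that the answer is negative. For every large $n$ we construct a closed curve $S_n$ of length at most $n$ with $\mathcal R^-(S_n)=1$ which defeats all such mappings at once. Let $f$ be a $C^{1,1}$ mapping of its convex hull into $\mathbb R^m$ with $\sigma\ge1$ and with Lipschitz constant $K$ on $S_n$. Then

$$m\ln n\le n^{\theta}\quad\Longrightarrow\quad \mathcal R^-(f(S_n))\le K^2n^{-\theta},\qquad \theta=\frac{c}{(1+\gamma)^4}.$$

So for bounded $K$ and $\gamma$ a power of $n$ is lost either in the dimension or in the radius.

We also show where this obstruction ends. Suppose that closed curves of length at most $n$ and radius at least $1$ are to be mapped into dimension $O(\ln n)$, with distances preserved up to constant factors and with the radius of the image bounded below. The value of $\gamma$ needed in the worst case lies between constant multiples of $(\ln n/\ln\ln n)^{1/4}$ and $(\ln n)^{1/4}$. If $L$ is also required to be bounded, its exact order is $\sqrt{\ln n}$. The last statement holds for $n$-point sets with radius at least $1$ too. It gives the optimal smoothness in the Johnson–Lindenstrauss lemma.

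The known lower bounds on the dimension, due to Larsen and Nelson [14] for finite sets and to Iwen, Schmidt and Tavakoli [10] for manifolds, are logarithmic in the size of the set and do not involve derivatives. Continuity of extensions of such embeddings to the ambient space is studied in [5]. The closest obstruction to smoothness known to us is due to Tsar'kov [15], who found a Lipschitz mapping of $\ell_2$ that cannot be uniformly approximated by mappings with uniformly continuous derivative. That result concerns one given mapping, whereas here no values are prescribed.

Our lower bound compares the variance of $f$ on a product set with its increments in single factors. This way of proving non-embeddability goes back to Enflo [7]. The upper bound uses extension followed by averaging (cf. [12]) and a colouring of local charts as in Assouad [1].

Section 2 collects definitions and known facts. In Section 3 we prove the basic inequality and apply it to finite sets. The curve is constructed in Section 4, and Section 5 contains the upper bounds.

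## 2. Auxiliary notions and facts

We use the notation of [9]. Let $X$, $Y$ be real Hilbert spaces, and let $B_r(x)$ be the closed ball with center $x$ and radius $r$. For $f\colon S\to Y$ with $S\subset X$, the numbers $\operatorname{colip}(f,S)$ and $\operatorname{lip}(f,S)$ are the infimum and the supremum of $\|f(x)-f(y)\|/\|x-y\|$ over distinct $x,y\in S$.

We write $f\in C^{1,1}(S,Y)$ if $f$ has an extension to a neighbourhood of $S$ that is Fréchet differentiable at the points of $S$ and satisfies $\operatorname{lip}(\mathcal Df,S)<\infty$ in the operator norm. If $S$ is convex, then

$$\|f(y)-f(x)-\mathcal Df(x)(y-x)\|\le\frac\gamma2\|y-x\|^2\qquad\forall x,y\in S \tag{2}$$

with $\gamma=\operatorname{lip}(\mathcal Df,S)$.

The Fréchet normal cone $N(x,S)$ consists of all $p$ such that $\langle p,y-x\rangle\le o(\|y-x\|)$ as $y\to x$ in $S$. A closed set $S$ is *weakly convex* with radius $r>0$ if

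$$\langle p,y-x\rangle\le\frac{\|p\|}{2r}\|y-x\|^2\qquad\forall x,y\in S,\quad\forall p\in N(x,S). \tag{3}$$

This is the supporting ball condition of [9] written as an inequality. The supremum of such $r$ is $\mathcal R^-(S)$. For a finite set it is half of the least distance between its points.

A *closed curve* is the image $S$ of a periodic mapping $\zeta\colon\mathbb R\to X$ that is injective modulo its period and has a Lipschitz, nowhere vanishing derivative. In this case $N(\zeta(\tau),S)$ is the orthogonal complement of $\zeta'(\tau)$.

We need the following form of (1), and include its short proof.

**Proposition 2.1.** (cf. [9, Theorem 5.1]). *Let $S$ be weakly convex with radius $r$. Let $f$ be differentiable at the points of $S$ and satisfy (2). Assume that $\|\mathcal Df(x)\|\le L$ on $S$ and $\operatorname{colip}(f,S)\ge\sigma>0$. Then $f(S)$ is closed and (1) holds.*

**Proof.** The image is closed because $f$ is continuous and co-Lipschitz on a complete set. Fix a unit vector $p\in N(f(x),f(S))$. Differentiability gives $\mathcal Df(x)^*p\in N(x,S)$. By (2) and (3), for all $y\in S$,

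$$\langle p,f(y)-f(x)\rangle\le\frac{L+r\gamma}{2r}\|y-x\|^2\le\frac{L+r\gamma}{2r\sigma^2}\|f(y)-f(x)\|^2.\qquad\square$$

**Remark 2.2.** Given $r>0$ and a mapping $f$ on $\operatorname{conv}(r^{-1}S)$, consider $\tilde f(x)=rf(x/r)$ on $\operatorname{conv}S$. The passage from $f$ to $\tilde f$ keeps the Lipschitz and co-Lipschitz constants. It divides the Lipschitz constant of the derivative by $r$ and multiplies the radius of weak convexity of the image by $r$.

**Proposition 2.3.** *Let $W$ be a convex subset of a Euclidean space, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}(W-W)$. Let $f\in C^{1,1}(W,\mathbb R^m)$ and $\operatorname{lip}(f,W)\le L$. Then for any $x\in W$ and any pairwise orthogonal vectors $u_j$ with $\|u_j\|\le1$,*

$$\sum_j\|\mathcal Df(x)\Pi u_j\|^2\le mL^2.$$

**Proof.** We have $\|\mathcal Df(x)\Pi\|\le L$ in the relative interior of $W$, and by continuity on all of $W$. This operator has rank at most $m$, so its Hilbert–Schmidt norm is at most $L\sqrt m$. $\square$

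For a random vector $\Phi$ with an independent copy $\Phi'$ put

$$\operatorname{Var}\Phi=\mathbb E\|\Phi-\mathbb E\Phi\|^2=\tfrac12\mathbb E\|\Phi-\Phi'\|^2.$$

The square root of the variance is a seminorm. The Efron–Stein inequality, applied to each coordinate, gives the next statement.

**Proposition 2.4.** ([4, Theorem 3.1]). *Let $j_1,\dots,j_k$ be independent random variables with finitely many values. Let $\Phi,\Phi_1,\dots,\Phi_k$ be $\mathbb R^m$-valued functions of them, where $\Phi_i$ does not depend on $j_i$. Then*

$$\operatorname{Var}\Phi\le\sum_{i=1}^k\mathbb E\|\Phi-\Phi_i\|^2.$$

**Proposition 2.5.**

(i) (Kirszbraun [13]). *A Lipschitz mapping from a subset of a Euclidean space into $\mathbb R^m$ extends to the whole space with the same Lipschitz constant.*

(ii) (Johnson and Lindenstrauss [11]). *If $Z\subset X$ has at most $\nu$ points, $\nu\ge2$, then there is a linear operator $J\colon X\to\mathbb R^m$ with $m\le C\ln\nu$ such that $\|z-z'\|\le\|Jz-Jz'\|\le2\|z-z'\|$ for all $z,z'\in Z$. Here $C$ is an absolute constant.*

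## 3. Images of finite sets

Let $e_{ij}$, $1\le i\le k$, $1\le j\le q$, be orthonormal vectors and let $R>0$. Consider the vertex set of a product of $k$ simplices:

$$E(k,q,R)=\Big\{\frac R{\sqrt k}\sum_{i=1}^ke_{ij_i}:\ j_1,\dots,j_k\in\{1,\dots,q\}\Big\}.$$

It consists of $q^k$ points of norm $R$. A uniformly distributed point $y$ of this set has $\operatorname{Var}y=R^2(1-1/q)$. The next lemma shows that a smooth mapping of low rank loses most of this variance.

**Lemma 3.1.** *Let $W=\operatorname{conv}E(k,q,R)$ and $f\in C^{1,1}(W,\mathbb R^m)$, with $\operatorname{lip}(f,W)\le L$ and $\operatorname{lip}(\mathcal Df,W)\le\gamma$. Then, for $y$ uniformly distributed on $E(k,q,R)$,*

$$\sqrt{\operatorname{Var}f(y)}\le RL\sqrt{\frac m{kq}}+\frac{\sqrt2\,\gamma R^2}{\sqrt k}.$$

**Proof.** Denote $a=R/\sqrt k$ and let $\Pi$ be as in Proposition 2.3. Then $\Pi e_{ij}=e_{ij}-q^{-1}\sum_le_{il}$. Let $j_1,\dots,j_k$ be the indices of $y$, and let $j_1',\dots,j_k'$ be independent copies of them. Put

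$$y_i=y-a\Pi e_{ij_i},\qquad y_i'=y_i+a\Pi e_{ij_i'}.$$

Both points belong to $W$. The point $y_i$ does not depend on $j_i$, and the pairs $(y,y_i)$ and $(y_i',y_i)$ have the same distribution. By Proposition 2.4,

$$\operatorname{Var}f(y)\le\sum_i\mathbb E\|f(y_i')-f(y_i)\|^2.$$

The segment $[y_i,y_i']$ has length at most $a$ and lies in $B_{\sqrt2a}(y)$. Hence

$$\|f(y_i')-f(y_i)\|\le a\|\mathcal Df(y)\Pi e_{ij_i'}\|+\sqrt2\,\gamma a^2.$$

The indices $j_i'$ are independent of $y$, so Proposition 2.3 gives

$$\sum_i\mathbb E\|\mathcal Df(y)\Pi e_{ij_i'}\|^2=\frac1q\,\mathbb E\sum_{i,j}\|\mathcal Df(y)\Pi e_{ij}\|^2\le\frac{mL^2}q.$$

By the Minkowski inequality, $\sqrt{\operatorname{Var}f(y)}\le aL\sqrt{m/q}+\sqrt2\,\gamma a^2\sqrt k$. $\square$

To treat all mappings with one set, we take a union of these configurations. In the rest of this section and in Section 4, $n$ is an integer exceeding a sufficiently large absolute constant. Put

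$$M=\lceil n^{1/4}\rceil,\qquad k(q)=\Big\lfloor\frac{\ln M}{\ln q}\Big\rfloor,\qquad E_n=\bigcup_{q=4}^{M}\ \bigcup_{R=1}^{\lfloor\ln n\rfloor}E(k(q),q,R).$$

We regard $E_n$ as a subset of the space $X_0$ with orthonormal basis $e_{ij}$, $1\le i,j\le M$. It has at most $M^2\ln n$ points and lies in $B_{\ln n}(0)$.

We say that a subset $S$ of a Euclidean space $X\supset X_0$ *surrounds* $E_n$ if for every $y\in E_n$ there are pairwise orthogonal vectors $u_1,\dots,u_M\in X_0^\perp$ with $\|u_j\|\le1$ and $y\pm u_j\in S$. In this case $E_n\subset\operatorname{conv}S$.

**Lemma 3.2.** *Let $S$ surround $E_n$. Let $f\in C^{1,1}(\operatorname{conv}S,\mathbb R^m)$ and*

$$\operatorname{colip}(f,S)\ge1,\qquad L=\operatorname{lip}(f,\operatorname{conv}S),\qquad\gamma=\operatorname{lip}(\mathcal Df,\operatorname{conv}S). \tag{4}$$

*Then, with $c=1/250$,*

$$(1+\gamma)\min\{L,1+\gamma\}\ge c\left(\frac{\ln n}{\ln(2+mL^2/\ln n)}\right)^{1/2}. \tag{5}$$

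**Proof.** Denote

$$\mu=\frac{mL^2}{\ln n},\qquad t=\frac{\ln n}{\ln(2+\mu)},\qquad\eta=\min\{L,1+\gamma\},$$

and put $q=\lceil(2+\mu)^{16}\rceil$, $R=\lceil4\eta\rceil$. Note that $\eta\ge1$, $R\le5\eta$ and $\ln q\le17\ln(2+\mu)$.

If $q>M$, then $t<68$. If $R>\ln n$, then $\eta>(\ln n)/5$, while $t\le\ln n/\ln2$. In both cases (5) holds. So we may assume that $q\le M$ and $R\le\ln n$. Then $E(k,q,R)\subset E_n$ for $k=k(q)$.

Using $\ln q\le\sqrt q$ and $\sqrt q\ge(2+\mu)^8\ge128\mu$, we get

$$k\ge\frac{\ln n}{8\ln q}\ge\frac t{136},\qquad kq\ge\frac{\sqrt q\,\ln n}8\ge16mL^2. \tag{6}$$

In particular, $mL^2\le kq\le q^k\le M$.

Fix $y\in E(k,q,R)$ and the corresponding vectors $u_1,\dots,u_M$. They belong to $\operatorname{span}(S-S)$. By Proposition 2.3 one of them satisfies $\|\mathcal Df(y)u_j\|\le1$. Put $x(y)=y+u_j\in S$. By (2) and the definition of $L$,

$$\|f(x(y))-f(y)\|\le\eta.$$

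Since $x(y)-y\in X_0^\perp$, we also have

$$\|f(x(y))-f(x(y'))\|\ge\|x(y)-x(y')\|\ge\|y-y'\|\qquad\forall y,y'\in E(k,q,R).$$

Therefore, for a uniformly distributed $y$,

$$\sqrt{\operatorname{Var}f(y)}\ge\sqrt{\operatorname{Var}y}-\eta\ge\Big(\frac{\sqrt3}2-\frac14\Big)R.$$

On the other hand, Lemma 3.1 and (6) give

$$\sqrt{\operatorname{Var}f(y)}\le \frac R4+\frac{\sqrt2\,\gamma R^2}{\sqrt k}.$$

Thus $\gamma R\ge\sqrt k/4$, and $\gamma\eta\ge\sqrt k/20\ge\sqrt t/250$. $\square$

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$ there exists a set $S$ of at most $n$ points in a Euclidean space, with $\mathcal R^-(S)=1$, such that (5) holds for every $m$ and every $f\in C^{1,1}(\operatorname{conv}S,\mathbb R^m)$ satisfying (4).*

**Proof.** Take orthonormal vectors $u_{y,j}$, $y\in E_n$, $1\le j\le M$, orthogonal to $X_0$. The set of all points $y\pm u_{y,j}$ surrounds $E_n$. It has at most $2M^3\ln n\le n$ points, and the least distance between them is $\sqrt2$. Multiply it by $\sqrt2$ and apply Lemma 3.2 and Remark 2.2. $\square$

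## 4. Loss of weak convexity of the image

For a finite set a large value of $L$ does no harm to the image. We now construct a closed curve for which it does. The curve surrounds $E_n$, and near each of its points it bends in all directions.

**Lemma 4.1.** *For every sufficiently large $n$ there exist a Euclidean space $X\supset X_0$ and a closed curve $\Gamma=\zeta(\mathbb R)\subset X$ such that:*

(i) *$\Gamma$ surrounds $E_n$ and lies in $B_{2+\ln n}(0)$;*

(ii) *$\|\zeta'\|\le2$, $\operatorname{lip}(\zeta',\mathbb R)\le8$ and $\mathcal R^-(\Gamma)\ge1/800$;*

(iii) *$\dim X\le n$ and the length of $\Gamma$ is at most $n/800$;*

(iv) *for every $v\in X$, the points $\tau$ at which $\zeta''(\tau)$ exists and $\langle v,\zeta''(\tau)\rangle\ge\|v\|$ are dense in $\mathbb R$.*

**Proof.** We define $\zeta$ as a sum of three terms $p$, $w$ and $\xi$. Denote

$$T=|E_n|\,(2M+4\lceil\ln n\rceil).$$

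Then $T\ge6$ and $T=O(n^{3/4}\ln n)$.

Let $p\colon\mathbb R\to\operatorname{conv}E_n$ be a $T$-periodic path that visits the points of $E_n$ in turn. It rests at each point during an interval of length $2M$ with integer endpoints. It then moves along the segment to the next point in time $4\lceil\ln n\rceil$, following the rescaled profile $3s^2-2s^3$, $s\in[0,1]$. Thus $\|p'\|\le1$ and $\operatorname{lip}(p',\mathbb R)\le1$.

Let $X$ be the orthogonal sum of $X_0$ and a space with orthonormal basis $v_1,\dots,v_T$. Define $v_l$ for all integers $l$ by $v_{l+T}=-v_l$. Consider the quadratic spline

$$w(l+s)=\tfrac12(1-s)^2v_{l-1}+\big(\tfrac12+s-s^2\big)v_l+\tfrac12s^2v_{l+1},\qquad l\in\mathbb Z,\quad s\in[0,1].$$

It is continuously differentiable and $w(\tau+T)=-w(\tau)$. We have $\|w'\|^2\le2$ everywhere and $\|w''\|^2=6$ off the integers. The three coefficients are nonnegative with sum $1$, so $1/3\le\|w\|^2\le1$. We claim that

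$$\|w(\tau')-w(\tau)\|\ge\tfrac15\min\{\tau'-\tau,3\}\qquad\text{if }0\le\tau'-\tau\le T. \tag{7}$$

If $\tau'-\tau\le3$, put $l=\lfloor\tau\rfloor$ and $z=\sum_{j=l-1}^{l+4}(j-l-\frac32)v_j$. Then $\|z\|<5$ and $\langle z,w(\tau')-w(\tau)\rangle=\tau'-\tau$, which gives (7). If $\tau'-\tau>3$, the indices occurring in $w(\tau)$ differ modulo $2T$ from those occurring in $w(\tau')$. Hence $\langle w(\tau),w(\tau')\rangle\le0$ and $\|w(\tau')-w(\tau)\|^2\ge2/3$. This proves (7).

Choose $b_1,\dots,b_\nu\in X$ of norm $5$ such that $\max_i\langle v,b_i\rangle\ge4\|v\|$ for all $v\in X$. Split $[0,1]$ into measurable sets $\Omega_1,\dots,\Omega_\nu$, each of positive measure in every subinterval. Such a partition is obtained by placing $\nu$ Cantor sets of positive measure in each rational interval, all of these sets being disjoint.

Let $\xi_0$ be the $C^{1,1}$ function on $[0,1]$ with $\xi_0(0)=\xi_0(1)=0$ and $\xi_0''=b_i$ almost everywhere on $\Omega_i$. Its odd $2$-periodic extension is of class $C^{1,1}$, and $\|\xi_0'\|\le5$. Put

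$$\xi(\tau)=10^{-4}\xi_0(100\tau).$$

This function is $1$-periodic, vanishes at the integers and satisfies $\|\xi'\|\le1/20$. Moreover, $\|\xi''\|=5$ almost everywhere. For each $v\in X$ the inequality $\langle v,\xi''\rangle\ge4\|v\|$ holds on a set of positive measure in every interval.

Now put $\zeta=p+w+\xi$. It has period $2T$ and takes values in $B_{2+\ln n}(0)$. Since $\|p'+w'\|\le\sqrt3$ and $\|p''+w''\|\le\sqrt7<3$ almost everywhere, we obtain (iv) and the first two bounds in (ii). By (7), the orthogonality of the ranges of $p$ and $w$, and the properties of $\xi$,

$$\|\zeta(\tau')-\zeta(\tau)\|\ge\tfrac1{10}\min\{|\tau'-\tau|,3\}\qquad\text{if }|\tau'-\tau|\le T. \tag{8}$$

So $\Gamma$ is a closed curve of length at most $4T$ in a space of dimension $M^2+T$. This gives (iii).

Let $u$ be a unit vector orthogonal to $\zeta'(\tau)$. If $|\tau'-\tau|\le3$, then

$$\langle u,\zeta(\tau')-\zeta(\tau)\rangle\le4|\tau'-\tau|^2\le400\|\zeta(\tau')-\zeta(\tau)\|^2.$$

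If $3<|\tau'-\tau|\le T$, the chord has length at least $3/10$ by (8), and the same final bound holds. Thus $\mathcal R^-(\Gamma)\ge1/800$.

Finally, let $p=y$ on $[l_0,l_0+2M]$. For $l=l_0+1,l_0+3,\dots,l_0+2M-1$ the vectors $w(l)=(v_{l-1}+v_l)/2$ are pairwise orthogonal, and

$$\zeta(l)=y+w(l),\qquad\zeta(l+T)=y-w(l).$$

Hence $\Gamma$ surrounds $E_n$. $\square$

**Lemma 4.2.** *Let $\Gamma$ be the curve of Lemma 4.1, and let $f\in C^{1,1}(\operatorname{conv}\Gamma,\mathbb R^m)$ be co-Lipschitz on $\Gamma$. Denote $K=\operatorname{lip}(f,\Gamma)$ and $\gamma=\operatorname{lip}(\mathcal Df,\operatorname{conv}\Gamma)$. If $f(\Gamma)$ is weakly convex with radius $\varrho$, then*

$$\operatorname{lip}(f,\operatorname{conv}\Gamma)\le\frac{4K^2}\varrho+\gamma(8+2\ln n).$$

**Proof.** The image is a closed curve with parametrization $g=f\circ\zeta$. Fix a unit vector $u\in\mathbb R^m$. The periodic function $\langle u,g\rangle$ has a critical point $\tau_0$. For $\tau$ near $\tau_0$, let $u(\tau)$ be the normalized component of $u$ orthogonal to $g'(\tau)$, and put

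$$v(\tau)=\mathcal Df(\zeta(\tau))^*u(\tau).$$

Both functions are continuous, $u(\tau_0)=u$, and $u(\tau)\in N(g(\tau),f(\Gamma))$.

Suppose that $\zeta''(\tau)$ exists. Since $\langle v(\tau),\zeta'(\tau)\rangle=0$ and $\|\zeta'\|\le2$, inequality (2) gives

$$\langle u(\tau),g(\tau+s)-g(\tau)\rangle\ge\frac{s^2}2\langle v(\tau),\zeta''(\tau)\rangle-2\gamma s^2+o(s^2).$$

By (3) the left-hand side is at most $2K^2s^2/\varrho$. Consequently,

$$\langle v(\tau),\zeta''(\tau)\rangle\le4K^2/\varrho+4\gamma.$$

Let $\tau\to\tau_0$ through the points provided by Lemma 4.1(iv) for $v=v(\tau_0)$. As $\|\zeta''\|\le8$, we obtain

$$\|\mathcal Df(\zeta(\tau_0))^*u\|\le4K^2/\varrho+4\gamma.$$

The diameter of $\Gamma$ is at most $4+2\ln n$. Hence

$$\|\mathcal Df(x)^*u\|\le4K^2/\varrho+\gamma(8+2\ln n)\qquad\forall x\in\operatorname{conv}\Gamma.$$

Since $u$ is arbitrary, the lemma follows. $\square$

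**Theorem 4.3.** *There are absolute constants $c,c_1,C>0$ with the following property. For every sufficiently large $n$ there exists a closed curve $S_n\subset\mathbb R^n$ of length at most $n$ with $\mathcal R^-(S_n)=1$ such that the assertions below hold for every $m$ and every $f\in C^{1,1}(\operatorname{conv}S_n,\mathbb R^m)$ with $\operatorname{colip}(f,S_n)\ge1$. Denote*

$$K=\operatorname{lip}(f,S_n),\quad L=\operatorname{lip}(f,\operatorname{conv}S_n),\quad\gamma=\operatorname{lip}(\mathcal Df,\operatorname{conv}S_n),\quad\theta=\frac{c_1}{(1+\gamma)^4}.$$

(i) *Inequality (5) holds.*

(ii) *$L\le C\big(K^2/\mathcal R^-(f(S_n))+\gamma\ln n\big)$.*

(iii) *If $m\ln n\le n^\theta$, then $\mathcal R^-(f(S_n))\le K^2n^{-\theta}$.*

**Proof.** Denote $r=\mathcal R^-(\Gamma)$. Lemma 4.1 gives $r\ge1/800$, and Lemma 4.2 applied to the identity gives $r\le4$. Put $S_n=r^{-1}\Gamma$. By Remark 2.2, assertions (i) and (ii) follow from Lemmas 3.2 and 4.2. We may assume that $c\le1$.

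Put $c_1=c^2/9$ and $H=n^\theta$. The left-hand side of (5) is at most $(1+\gamma)^2$, so

$$2+mL^2/\ln n\ge H^9. \tag{9}$$

Assume that $m\ln n\le H$ and $\mathcal R^-(f(S_n))>K^2/H$. For large $n$ we have $H\ge\ln n\ge\max\{e,2C\}$. Then $\theta\ln n\ge1$, whence $\gamma\le\ln n\le H$. By (ii),

$$L\le C(H+H^2)\le H^3.$$

So the left-hand side of (9) is at most $2+H^7<H^9$. This contradiction proves (iii). $\square$

**Remark 4.4.** Example 5.2 of [9] shows exactness of (1) for specially chosen mappings. On $S_n$, every mapping with $\operatorname{colip}(f,S_n)\ge1$ and $L\ge\max\{1,2C\ln n\}\,\gamma$ satisfies, by (1) and (ii),

$$\frac1{2L}\le\mathcal R^-(f(S_n))\le\frac{2CK^2}L.$$

Moreover, fix bounds on $K$ and $\gamma$ and let $m=n^{o(1)}$. By (iii), for large $n$ the estimate obtained from (1) by replacing $L$ with $K$ fails for every mapping of $S_n$ in this class. It still fails if it is weakened by any fixed factor.

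## 5. Preservation of weak convexity of the image

**Lemma 5.1.** *Let $Z\subset X$ consist of at most $\nu$ points, $\nu\ge2$, with mutual distances at least $\lambda>0$. Let $F\colon Z\to\mathbb R^m$ be $1$-Lipschitz. Then there exists $G\in C^\infty(X,\mathbb R^m)$ such that*

$$\operatorname{lip}(G,X)\le2,\qquad\operatorname{lip}(\mathcal DG,X)\le\frac{24\sqrt{\ln\nu}}\lambda,\qquad\|G(z)-F(z)\|\le\lambda\quad\forall z\in Z.$$

**Proof.** Composing with an orthogonal projection, we may assume that $X=\operatorname{span}Z$. Then $\dim X\le\nu$. Put

$$Q=\Big\{w\in X:\ |\langle w,z-z'\rangle|\le\frac\lambda4\|z-z'\|\quad\forall z,z'\in Z\Big\}.$$

For distinct $z,z'\in Z$ and $w,w'\in Q$, projection onto the direction of $z-z'$ gives

$$\|(z+w)-(z'+w')\|\ge\|z-z'\|-\lambda/2\ge\|z-z'\|/2.$$

So $\tilde F(z+w)=F(z)$ defines a $2$-Lipschitz mapping on $Z+Q$. Extend it to $X$ by Proposition 2.5(i).

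Let $\omega$ be a standard Gaussian vector in $X$, and put

$$s=\frac\lambda{12\sqrt{\ln\nu}},\qquad G(x)=\mathbb E\tilde F(x+s\omega).$$

Then $G$ is smooth and $2$-Lipschitz. The formula

$$\mathcal DG(x)h=s^{-1}\mathbb E\big[\tilde F(x+s\omega)\langle\omega,h\rangle\big]$$

shows that $\operatorname{lip}(\mathcal DG,X)\le2/s$. The Gaussian tail bound gives $\mathbb P(s\omega\notin Q)\le\nu^2\nu^{-9/2}\le1/\nu$. Since $\mathbb E\|\omega\|^2\le\nu$, the Cauchy–Schwarz inequality yields

$$\|G(z)-F(z)\|\le2s\,\mathbb E\big[\|\omega\|\mathbf 1_{\{s\omega\notin Q\}}\big]\le2s\le\lambda\qquad\forall z\in Z.\qquad\square$$

We say that $S\subset X$ *has $d$-dimensional charts* if for every $x\in S$ there is a linear operator $P_x\colon X\to\mathbb R^d$ with $\|P_x\|\le1$ and

$$\|P_x(y-y')\|\ge\tfrac12\|y-y'\|\qquad\forall y,y'\in S\cap B_{1/2}(x).$$

A finite set with $\mathcal R^-(S)\ge1$ has this property trivially.

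**Lemma 5.2.** *A closed curve $S$ with $\mathcal R^-(S)\ge1$ has one-dimensional charts.*

**Proof.** Let $\zeta$ be the arc length parametrization with $\zeta(0)=x$. Inequality (3) implies $\|\zeta''\|\le1$ almost everywhere. Hence

$$\langle\zeta'(\tau),\zeta'(0)\rangle\ge1-\tau^2/2.$$

So $P_x=\langle\zeta'(0),\cdot\rangle$ has the required property on the arc $\zeta([-1,1])$, and $\|\zeta(\pm1)-x\|\ge5/6$.

On the complementary arc, the distance to $x$ is minimal either at an endpoint or at a point $y\ne x$ with $x-y\in N(y,S)$. In the second case (3) gives $\|x-y\|\ge2$. Thus $S\cap B_{1/2}(x)\subset\zeta([-1,1])$. $\square$

The same property holds for a compact $d$-dimensional $C^2$ submanifold of a Euclidean space, without boundary and with $\mathcal R^-(S)\ge1$. Indeed, let $y,y'\in S\cap B_{1/2}(x)$. By (3) the chord $y'-y$ makes an angle of at most $\pi/6$ with the tangent space at $y$. By [3] the angle between the tangent spaces at $x$ and $y$ is at most $2\arcsin(\|x-y\|/2)<\pi/6$.

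**Theorem 5.3.** *For every $d\ge1$ there is a constant $C=C(d)$ with the following property. Let $S$ be a closed subset of a Hilbert space $X$ with $\mathcal R^-(S)\ge1$. Assume that $S$ has $d$-dimensional charts and is covered by $n\ge3$ balls of radius $1/2$ with centers in $S$. Then for every $\lambda\in[1,(\ln n)^{1/4}]$ there exist $m\le C\ln n$ and $f\in C^{1,1}(X,\mathbb R^m)$ such that*

$$\operatorname{colip}(f,S)\ge1,\qquad\operatorname{lip}(f,S)\le C,\qquad\mathcal R^-(f(S))\ge1/C,$$

$$\operatorname{lip}(f,X)\le C\lambda,\qquad\operatorname{lip}(\mathcal Df,X)\le\frac{C\sqrt{\ln n}}\lambda.$$

**Proof.** In this proof $C$ denotes various constants depending only on $d$. Put $\delta=1/300$, and let $Z$ be a maximal subset of $S$ with mutual distances at least $\delta$. By the chart condition and a volume comparison in $\mathbb R^d$,

$$|Z\cap B_{1/2}(x)|\le C\qquad\forall x\in S. \tag{10}$$

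In particular, $|Z|\le Cn$. Let $J$ be the operator of Proposition 2.5(ii) for $Z$.

Let $Z'$ be a maximal subset of $Z$ with mutual distances at least $\lambda$. Apply Lemma 5.1 to $J/2$ on $Z'$ and double the resulting mapping. Each point of $Z$ is within $\lambda$ of $Z'$, so we obtain a smooth mapping $G$ with

$$\|\mathcal DG\|\le4,\qquad\|\mathcal D^2G\|\le C\sqrt{\ln n}/\lambda,\qquad\|G(z)-Jz\|\le8\lambda\quad\forall z\in Z. \tag{11}$$

Next we correct $G$ near $S$. Let $\psi_z\colon X\to[0,1]$, $z\in Z$, be translates of one smooth radial function, equal to $1$ on $B_{2\delta}(z)$ and to $0$ outside $B_{3\delta}(z)$. Fix a smooth function $\beta\colon\mathbb R\to[1/2,\infty)$ with $\beta(s)=s$ for $s\ge1$. Put

$$\varphi_z=\frac{\psi_z}{\beta\big(\sum_{z'\in Z}\psi_{z'}\big)},\qquad g=G+\sum_{z\in Z}\varphi_z\,(Jz-G).$$

By (10), each point of $X$ belongs to at most $C$ of the supports, and the first two derivatives of $\varphi_z$ are bounded by $C$. By (11), $\|Jz-G\|\le C\lambda$ on the support of $\varphi_z$. Consequently, on $X$,

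$$\|\mathcal Dg\|\le C\lambda,\qquad\|\mathcal D^2g\|\le C\Big(\lambda+\frac{\sqrt{\ln n}}\lambda\Big)\le\frac{2C\sqrt{\ln n}}\lambda. \tag{12}$$

On the open $\delta$-neighbourhood $V$ of $S$ we have $\sum_z\varphi_z=1$. Hence, for any $z_0\in Z$,

$$g=Jz_0+\sum_z\varphi_z\,J(z-z_0)\qquad\text{on }V.$$

Choosing $z_0$ nearest to a given point, we see that $\|\mathcal Dg\|\le C$ and $\|\mathcal D^2g\|\le C$ on $V$. We also see that $\|g(x)-Jz_0\|\le8\delta$ whenever $x\in S$ and $\|x-z_0\|\le\delta$. Therefore

$$\|x-y\|-18\delta\le\|g(x)-g(y)\|\le2\|x-y\|+20\delta\qquad\forall x,y\in S. \tag{13}$$

It remains to separate close points. By (10), $Z$ splits into classes $Z_1,\dots,Z_l$ with $l\le C$ such that distinct points of one class are more than $1/2$ apart. Let $\chi_z$ be translates of a smooth radial function, equal to $1$ on $B_{1/8}(z)$ and to $0$ outside $B_{1/4}(z)$. Define

$$h_i(x)=\sum_{z\in Z_i}\chi_z(x)P_z(x-z),\qquad f=2(g,h_1,\dots,h_l).$$

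The terms of $h_i$ have disjoint supports, so the first two derivatives of $h_i$ are bounded by $C$. The mapping $f$ has at most $C\ln n$ coordinates, and (12) gives the required bounds on $X$.

Fix $x,y\in S$. If $\|x-y\|\ge36\delta$, then $\|g(x)-g(y)\|\ge\|x-y\|/2$ by (13). Otherwise both points lie in $B_{37\delta}(z)\subset B_{1/8}(z)$ for some $i$ and $z\in Z_i$, and

$$\|h_i(x)-h_i(y)\|=\|P_z(x-y)\|\ge\|x-y\|/2.$$

Thus $\operatorname{colip}(f,S)\ge1$.

Finally, for all $x,y\in S$,

$$\|f(y)-f(x)\|\le C\|y-x\|,\qquad\|f(y)-f(x)-\mathcal Df(x)(y-x)\|\le C\|y-x\|^2.$$

For $\|x-y\|<\delta$ these inequalities hold because $[x,y]\subset V$. For $\|x-y\|\ge\delta$ the first follows from (13), and the second follows from the first and from $\|\mathcal Df(x)\|\le C$. Proposition 2.1 now gives $\mathcal R^-(f(S))\ge1/C$. $\square$

To compare the bounds, fix $A\ge1$. Call $f\in C^{1,1}(\operatorname{conv}S,\mathbb R^m)$ *admissible* if

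$$m\le A\ln n,\qquad1\le\operatorname{colip}(f,S)\le\operatorname{lip}(f,S)\le A,\qquad\mathcal R^-(f(S))\ge1/A.$$

Define

$$\gamma_A(n)=\sup_S\ \inf_f\ \operatorname{lip}(\mathcal Df,\operatorname{conv}S).$$

Here $S$ runs over closed curves of length at most $n$ with $\mathcal R^-(S)\ge1$, and $f$ runs over admissible mappings. Define $\gamma_A^*(n)$ in the same way under the additional requirement $\operatorname{lip}(f,\operatorname{conv}S)\le A$.

**Theorem 5.4.** *There is an absolute constant $A_0$ such that for every fixed $A\ge A_0$ and all sufficiently large $n$,*

$$c\Big(\frac{\ln n}{\ln\ln n}\Big)^{1/4}\le\gamma_A(n)\le C(\ln n)^{1/4},\qquad c\sqrt{\ln n}\le\gamma_A^*(n)\le C\sqrt{\ln n},$$

*where $c,C>0$ depend only on $A$.*

**Proof.** A closed curve of length at most $n$ is covered by $n$ balls of radius $1/2$ centered on it. The upper bounds follow from Lemma 5.2 and Theorem 5.3, with $\lambda=(\ln n)^{1/4}$ and $\lambda=1$ respectively.

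Let $f$ be admissible for $S_n$. By Theorem 4.3(iii), either $n^\theta<A\ln^2n$ or $n^\theta\le A^3$. For large $n$ this gives $\theta\ln n\le3\ln\ln n$, that is,

$$(1+\gamma)^4\ge\frac{c_1\ln n}{3\ln\ln n}.$$

If in addition $L\le A$, then (5) gives

$$A(1+\gamma)\ge c\sqrt{\frac{\ln n}{\ln(2+A^3)}}.\qquad\square$$

By Theorems 3.3 and 5.3, the two bounds for $\gamma_A^*(n)$ remain true if curves are replaced by sets of at most $n$ points with $\mathcal R^-(S)\ge1$.

**Remark 5.5.** The exponent $4$ in Theorem 4.3(iii) cannot be replaced by any $\alpha\in(0,4)$. For the mapping of Theorem 5.3 with $\lambda=(\ln n)^{1/4}$ we would then have $n^\theta\ge\exp\big(c(\ln n)^{1-\alpha/4}\big)$. This exceeds $m\ln n$ for large $n$, so the radius of the image would tend to zero, whereas it is at least $1/C$.

**Remark 5.6.** We can also measure how much (1) itself can give in low dimension. Let $f\in C^{1,1}(\operatorname{conv}S_n,\mathbb R^m)$ and $\sigma=\operatorname{colip}(f,S_n)>0$. Then

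$$\frac{\sigma^2}{L+\gamma}\le C\sigma\Big(\frac{\ln(m\ln n)}{\ln n}\Big)^{1/4}.$$

To see this, normalize $\sigma=1$. The case $L\ge\ln n$ is immediate, and the case $L<\ln n$ follows from (5) and $L+\gamma\ge1+\gamma$.

Conversely, for the mapping of Theorem 5.3 with $\lambda=(\ln n)^{1/4}$, the right-hand side of (1) is at least $c\sigma(\ln n)^{-1/4}$. So in dimension $C\ln n$ the best guarantee that (1) provides for $S_n$ is $\sigma(\ln n)^{-1/4+o(1)}$. The true radius of the image under that mapping is at least $c\sigma$. No choice of the extension from $S_n$ to its convex hull closes this gap.

**Remark 5.7.** The two bounds for $\gamma_A(n)$ differ by the factor $(\ln\ln n)^{1/4}$. We have not determined whether this factor can be removed from the lower bound.
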